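# Memory, Compute and Serial Runtime Tradeoffs for Stochastic Gradient Methods with Replicas

Claude

*Autonomous unpublished manuscript*

## Abstract

As the batch size grows, the serial runtime of stochastic momentum methods stops improving at about $\sqrt\kappa$ steps. This floor is usually attributed to the deterministic problem. On power-law spectra, however, conjugate gradients (CG) with exact gradients is polynomially faster and needs only one buffer. We show that under sampling noise the floor is set by memory.

We study consistent Gaussian linear regression with eigenvalues $\lambda_i=i^{-a}$. A method stores $K$ parameter-sized vectors (*replicas*), queries minibatch gradients at all of them, and combines the results with arbitrary data-dependent coefficients. For $1<a\le2$, total batch size $B\ge K$ and $\log d\lesssim K\le d$, the optimal serial runtime is
$$(d/K)^{a/2}+d/B$$
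up to factors polylogarithmic in $d$ and $B$. The lower bound holds even if the coefficients are chosen with knowledge of the Hessian and the minimizer. Thus no line search, schedule or quasi-Newton rule with small memory improves polynomially on $\sqrt\kappa$ at any polynomial batch size. Matching CG requires storing about one vector per step. In the other direction, $K$ replicas raise the critical batch size by a factor $K^{a/2}$ while the number of sample gradients stays nearly optimal.

## 1 Introduction

Large models are trained with large batches in order to reduce the number of sequential steps. This works up to a critical batch size, beyond which further samples are mostly wasted. Where the transition occurs, and how many steps remain after it, depend on the optimizer.

Morwani et al. (2026) study this dependence for heavy ball (HB) and accelerated SGD (ASGD) in Gaussian linear regression. They separate serial runtime from compute efficiency (CE), the inverse of the total number of sample gradients. For $\lambda_i=i^{-a}$, their lower bounds for the two methods differ at small batch sizes, but both end at $\sqrt\kappa=d^{a/2}$ steps. This raises the question of what an optimizer must spend to go below that floor.

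For constant hyperparameters the floor is inherited from the noiseless dynamics. For data-dependent hyperparameters the noiseless dynamics have no such floor. CG is heavy ball with a data-dependent step size and momentum. With exact gradients it removes the top $k$ eigenvalues in $k$ steps, and then converges at the rate of the remaining spectrum (Axelsson and Lindskog, 1986). Up to a logarithm, its runtime is at most
$$\min_k\big\{k+(d/k)^{a/2}\big\}\eqsim d^{a/(a+2)} .$$
At $a=2$ this is $\sqrt d$, against $\sqrt\kappa=d$.

One might therefore expect a good step-size rule and a very large batch to break the floor. We prove that they cannot, and we determine how much extra memory helps.

### 1.1 Contributions

We consider all methods that store $K$ vectors and update them by linear combinations with fresh minibatch gradients. The class includes momentum with any schedule or line search, CG, L-BFGS, Anderson acceleration, and local SGD on several workers. Our main result is a lower bound for the whole class (Theorem 1).

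> **At every polynomial batch size, the serial floor is determined by the number of replicas.**

For $1<a\le2$, about $(d/K)^{a/2}$ steps are necessary. This is the square root of the condition number left after deleting $K$ eigenvalues. With exact gradients, an eigendirection that has been solved stays solved at no cost. Sampling noise excites it again, and in effect each direction kept out of the problem costs one stored vector. The batch size enters this bound only through $\log B$.

Our second result is a matching algorithm, analyzed for arbitrary spectra (Theorem 2).

> **Replicas lower the serial floor without lowering CE.**

| Method | Replicas | Serial floor | Batch size at the floor | Sample gradients at the floor |
|---|---|---|---|---|
| SGD | $1$ | $d^a$ | $1$ | $d^a$ |
| HB | $2$ | $d^{a/2}$ | $d^{a/2}$ | $d^a$ |
| ASGD | $2$ | $d^{a/2}$ | $d^{1/2}$ | $d^{(a+1)/2}$ |
| Best replica method | $K\gtrsim\log d$ | $(d/K)^{a/2}$ | $d^{1-a/2}K^{a/2}$ | $d$ |

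*Table 1: Scalings for $\lambda_i=i^{-a}$ with $1<a\le2$. The first three rows are the lower bounds of Morwani et al. (2026). The last row is proved here in both directions, up to logarithms.*

For $a>2$ we also determine the optimum over our class, but the method attaining it uses knowledge of the solution. The optimum over implementable methods remains open in that range.

## 2 Related Work

**Momentum and batch size.** Kidambi et al. (2018) give instances on which HB does not improve on SGD at batch size one, and Jain et al. (2018) show that ASGD does. Garg and Dereziński (2026) prove that classical momentum turns larger batches into proportionally fewer steps until it saturates. Wang et al. (2026) compare Polyak and Nesterov momentum in large-batch training. Each of these works analyzes particular update rules.

**Optimizers with more state.** Several momentum time scales appear in Lucas et al. (2018). Yarotsky and Velikanov (2024) and Ferbach et al. (2025) study stochastic acceleration under power laws. Yarotsky (2025) obtains it from buffers with geometrically spaced decay rates, using a frequency-domain analysis. Low-rank preconditioning from subsamples appears in Erdogdu and Montanari (2015). The preprint arXiv:2612.08755 combines preconditioning and momentum under a memory constraint to reach optimal sample complexity, and gives a memory-dependent lower bound. Our algorithm is assembled from these ideas, and its role here is to show that Theorem 1 is tight.

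**Perturbed Krylov methods.** Velikanov and Yarotsky (2024) establish the faster rate of exact CG on discrete power-law spectra. Greenbaum (1989) shows that CG in finite precision behaves like exact CG on a matrix whose eigenvalues fill small intervals. Musco et al. (2018) show that the resulting upper bound can be far worse than the exact-arithmetic rate. These works are the closest in spirit to our lower bound. They concern one recurrence and the polynomial approximation problem attached to it, whereas we treat every recurrence with bounded memory. The intuition that a few scalar controls cannot suppress many unstable modes also underlies the data-rate theorem of Tatikonda and Mitter (2004).

**Scope of the lower bound.** Classical oracle lower bounds (Nemirovski and Yudin, 1983; Braverman et al., 2020) allow exact gradients and unlimited memory. On our instance, no such bound can exceed the runtime of CG. The memory–sample bounds of Sharan et al. (2019) and OpenAI (2026) cover more general algorithms than ours, but they limit samples, so the step counts they imply decay as $1/B$. To our knowledge, Theorem 1 is the first step lower bound for data-dependent limited-memory methods that exceeds the exact CG runtime at every polynomial batch size.

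## 3 Background and Preliminaries

**Definitions.** Samples are independent, with $x\sim\mathcal N(0,H)$ and $y=\langle w^*,x\rangle$. The eigenvalues of $H$ are $\lambda_{\max}=\lambda_1\ge\dots\ge\lambda_d=\lambda_{\min}>0$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The risk is $\mathcal R(w)=\frac12\|w-w^*\|_H^2$. A minibatch $x_1,\dots,x_b$ has gradient $\frac1b\sum_jx_jx_j^\top(w-w^*)$ at $w$.

We write $L=\log(2dB)$. In statements about power laws, the constants $c,C$ and those hidden by $\lesssim$ and $\eqsim$ depend only on $a$. Elsewhere they are universal.

**Definition 1 (Replica method).** Fix integers $K\ge Q\ge1$ and $B\ge1$. At step $t$ the method holds $K$ parameter vectors with affine hull $\mathcal A_t$. Initially they all equal $w_0$. A step has three parts.

1. The method picks at most $Q$ points of $\mathcal A_t$, partitions $B$ sample slots into minibatches, and assigns a minibatch to each point. Several points may share a minibatch.
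2. The slots are filled with fresh samples, and the method receives the requested gradients.
3. The method picks its new replicas from $\mathcal A_t+\operatorname{span}(\text{gradients just received})$.

Every choice may be an arbitrary measurable function of $H$, $w^*$, private randomness and all samples drawn so far. We call the method *implementable* if it uses only minibatch losses, inner products among its stored vectors and gradients, and hyperparameters that depend on the spectrum.

**Background.** A buffer $m$ is stored as the replica $w+m$. Hence HB, Nesterov momentum, ASGD and CG have $K=2$ and $Q=1$. L-BFGS with a scalar initial matrix and $m$ curvature pairs has $K=O(m)$. Local SGD on $m$ workers has $K=O(m)$ and $Q=m$, with every local step counted as a serial step. Methods that use a coordinate or matrix structure, such as Adam and Muon, are outside the class.

Let $\mathcal R_t=\min_{w\in\mathcal A_t}\mathcal R(w)$ be the best risk available at step $t$. The *serial runtime* $T^*(K,Q,B)$ is the least $T$ for which some replica method has the following guarantee: for every $w^*$, with probability at least $2/3$, its first replica at step $T$ has risk at most $\mathcal R(w_0)/d$.

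We use the Chernoff bounds
$$\Pr(\chi^2_\nu\le\nu/4)\le e^{-\nu/4},\qquad \Pr(\chi^2_\nu\ge4\nu)\le e^{-\nu/2}.\tag{1}$$

## 4 Serial Runtime Bounds

We first state the lower bound, then an upper bound for arbitrary spectra, and finally combine them for power laws.

### 4.1 Lower Bound

**Theorem 1 (Replica lower bound).** *Let $\lambda_i=i^{-a}$ with $a>1$, and let $d$ be sufficiently large in terms of $a$. Put $\bar a=\min\{a,2\}$ and*
$$T_0=c\,(d/K)^{\bar a/2}L^{-9}.$$
*Every replica method satisfies the following.*

*(a) For every $w^*$ and every step $s$, conditionally on the past, with probability at least $1-d^{-10}$,*
$$\mathcal R_t\ge(2dB)^{-2a-10}\,\mathcal R_s\qquad\text{for all }s\le t\le s+T_0 .$$

*(b) If $w^*\sim\mathcal N(w_0,H^{-1})$, then with probability at least $1-d^{-10}$,*
$$\mathcal R_t\ge cL^{-8}\,\mathcal R(w_0)\qquad\text{for all }t\le\max\{T_0,\ d/(2B)\}.$$

Part (a) plays the role of a spectral-gap bound for methods that have no fixed transition operator. It limits the average contraction per step to $O(L/T_0)$. Its proof allows an arbitrary starting state, so the method may even be given its choice of $K-1$ eigenvectors for free. Part (b) shows that the same delay occurs before moderate accuracy is reached.

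The proof uses the fact that the eigenvalues are spread throughout each scale. Some such condition is needed, because tightly clustered spectra admit faster methods with little memory (Kelner et al., 2022).

**Proof idea.** Over a window of steps, the method acts on an eigendirection with eigenvalue $\lambda$ through a matrix polynomial $\Phi(\lambda)$. This polynomial is chosen after the noise is seen, and it can be enormous between eigenvalues. The proof alternates two facts.

1. Suppose $\Phi$ is close to a low-degree polynomial on $[0,\ell]$. Then the method has too few parameters to cancel the noise injected during the window, so $\Phi$ is polynomially bounded on all of $[0,\ell]$. Memory enters here, because the whole past acts through $K$ vectors.
2. Suppose these bounds hold at scale $\ell$ and at all larger scales. Then, over a window twice as long, $\Phi$ is close to a low-degree polynomial on $[0,\ell/4]$.

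The first fact returns the same bound at every scale, so losses do not compound. The induction starts near $\lambda_K$ with windows of one step. For $a\le2$ it ends near $\lambda_{\min}$ with windows of about $\sqrt{\lambda_K/\lambda_{\min}}$ steps. The full proof is in Appendix A.

### 4.2 Upper Bound

The algorithm first collects $k$ single-sample gradients and keeps them separately. They determine $\widehat H=\frac1k\sum_{j\le k}x_jx_j^\top$. It then runs preconditioned aggregated momentum, with batch-$B$ gradients $g_t$ and buffers initialized at zero:
$$(1+2^{-j})\,m_t^j=m_{t-1}^j+(\widehat H+\theta I)^{-1}g_t\quad(1\le j\le n),\qquad w_{t+1}=w_t-\eta\sum_{j=1}^nm_t^j .\tag{2}$$

**Theorem 2 (Upper bound for arbitrary spectra).** *There is a universal $c_0>0$ with the following property. Let $Q\le B$ and $\epsilon\in(0,1)$. Let $k\ge1$ and $\theta\ge\lambda_{\min}$ satisfy $\operatorname{Tr}(H(H+\theta I)^{-1})\le c_0k$, and put*
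$$\tau=\sqrt{\frac{\theta}{\lambda_{\min}}}+\frac1B\sum_{i=1}^d\sqrt{\frac{\min\{\lambda_i,\theta\}}{\lambda_{\min}}}.$$
*For suitable $n$ and $\eta$, the algorithm is an implementable method with $k+O(\log2\tau)$ replicas. For every $w^*$, with probability at least $4/5$, its risk is at most $\epsilon\,\mathcal R(w_0)$ after*
$$\lceil k/Q\rceil+O\big(\tau\log^4(2\tau)\log(2\tau/\epsilon)\big)\ \text{ steps}.$$

Each sample is used for one gradient. The remaining arithmetic is $O(k^2d+k^3)$ once and $O((k+n)d+k^2)$ per step. The proof is in Appendix B.

### 4.3 Power-Law Spectra

**Corollary 1 (Tight tradeoff).** *Let $\lambda_i=i^{-a}$ with $1<a\le2$ and $d$ large. Let $K\le d$ and $Q\le\min\{K,B\}$, and put*
$$\Theta=\Big(\frac dK\Big)^{a/2}+\Big(\frac dQ\Big)^{a/(a+2)}+\frac dB .$$
*Then $T^*(K,Q,B)\gtrsim\Theta L^{-9}$. If $K\ge C\log d$, then $T^*(K,Q,B)\lesssim\Theta\log^6d$, and an implementable method attains this bound.*

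The three terms are the costs of limited memory, of a limited number of separate gradients per step, and of limited data per step. When $Q=K$, the first term dominates the second.

**Corollary 2 (The price of the CG rate).** *Let $\lambda_i=i^{-a}$ with $1<a\le2$, and let $B\le\exp(d^{o(1)})$. A method with $K=d^{o(1)}$ replicas needs $d^{a/2-o(1)}$ steps. A method that finishes in $d^{a/(a+2)+o(1)}$ steps needs $K\ge d^{a/(a+2)-o(1)}$ replicas.*

Two replicas achieve the latter runtime with exact gradients. The full-batch limit is therefore a poor guide to what is possible at any polynomial batch size.

**Corollary 3 (Faster decay).** *Let $\lambda_i=i^{-a}$ with $a>2$ and $d$ large, and let $K\le\min\{B,d\}$. Then*
$$(d/K)L^{-9}\lesssim T^*(K,K,B)\lesssim(d/K)\log d .$$
*If $K\ge C\log d$, an implementable method finishes in $O((d/K)^{a/2}\log^5d)$ steps.*

**Memory–compute–serial runtime tradeoff.** Take $1<a\le2$ and $Q=K\gtrsim\log d$, and ignore logarithms. The optimal number of sample gradients is $d+B(d/K)^{a/2}$. Scaling is linear, at the optimal total of $d$, up to
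$$B^{\rm crit}=d^{1-a/2}K^{a/2},$$
and the runtime is flat beyond it. Along this frontier, halving the serial runtime requires twice the batch size and $2^{2/a}$ times as many replicas. Neither resource can substitute for the other.

## 5 Discussion and Conclusions

We have determined, up to logarithms, how serial runtime depends jointly on batch size and optimizer memory for power-law regression with $1<a\le2$. The $\sqrt\kappa$ floor of constant-parameter momentum holds for every replica method with small memory, however its coefficients are chosen. For this wider class the floor is caused by noise and limited memory together, and removing either one removes it.

The results have three limitations. For $a>2$, the best implementable runtime is located only between $d/K$ and $(d/K)^{a/2}$. By Corollary 3, a stronger lower bound would have to restrict what the method knows. Second, the lower bound does not cover updates that leave the span of the stored vectors and gradients, such as coordinatewise preconditioners or sketches regenerated from a seed. Third, we have not optimized the logarithmic factors, so the results describe exponents and do not give numerical predictions at moderate $d$.

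## Appendix A. Lower Bound Analysis

We work in the eigenbasis of $H$ and set
$$P=2dB,\qquad\delta=P^{-a-5},\qquad M=P^{3a+13}.$$
The claims involving $T_0$ are trivial when $T_0<1$, so for them we may assume $K\le d$. Matrix norms are operator norms unless marked $F$. Row $i$ of a matrix $X$ is written $X^{(i)}$.

### A.1 Deriving the Transfer Recursion

For part (a), condition on the past at step $s$ and rename that step $0$. Then $\mathcal A_0$ is an arbitrary affine subspace of dimension less than $K$. We may assume $\mathcal R_0>0$. Define the normalized error
$$e(w)=H^{1/2}(w-w^*)/\sqrt{2\mathcal R_0},\qquad\text{so that}\quad\min_{w\in\mathcal A_0}\|e(w)\|=1 .$$
Let $\sigma$ be the first $t$ at which $\mathcal A_t$ contains a point with $\|e(w)\|\le\delta$. From step $\sigma$ on we freeze the method, so that it makes no queries and keeps its replicas.

To record the affine structure, add a coordinate $0$ with eigenvalue $\lambda_0=0$. Put $\Lambda=\operatorname{diag}(0,\lambda_1,\dots,\lambda_d)$. For $u\in\mathbb R^{1+d}$, let $u_+$ denote its coordinates $1,\dots,d$. Define
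$$U_t=\operatorname{span}\{(1,e(w)):w\in\mathcal A_t\}.$$
This space has dimension at most $K$. Its elements with $u_0=1$ are exactly the vectors $(1,e(w))$ with $w\in\mathcal A_t$. Let the columns of $E_t$ be an orthonormal basis of $U_t$, fixed before the samples of step $t$ are drawn.

**Lemma 1 (Normal form).** *On an enlarged probability space there are matrices $A_t,F_t,V_t,Z_t$ such that*
$$E_{t+1}=E_tA_t+Y_tF_t,\qquad Y_t=\Lambda(E_tV_t+Z_t).\tag{3}$$
*The matrix $Z_t$ has $K$ columns and its row $0$ vanishes. Its other entries are independent standard Gaussians, independent of everything before step $t$. For each $t$, except with probability $2e^{-d/2}$,*
$$\|Z_t\|_F\le2d,\qquad\|Y_t\|\le P^2,\qquad\|V_t\|\le2P^2/\delta .\tag{4}$$

*Proof.* Consider one minibatch, and let $\Xi$ be the standard Gaussian matrix with rows $(H^{-1/2}x_j)^\top$. Let $\mathcal S$ be the span of the errors $e(w)$ at which this minibatch is queried, and let $\Pi$ be the orthogonal projector onto $\mathcal S$. For the gradient $g$ at $w$, the vector $H^{1/2}g$ is a multiple of $H\Xi^\top\Xi\,e(w)$.

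Choose an orthonormal basis $(o_r)$ of $\Xi\mathcal S$ as a function of $\Xi\Pi$. It has at most $\dim\mathcal S$ elements, and every such $H^{1/2}g$ lies in the span of the vectors $H\Xi^\top o_r$. With auxiliary independent standard Gaussian vectors $z_r'$, put
$$z_r=(I-\Pi)\Xi^\top o_r+\Pi z'_r,\qquad v_r=\Xi^\top o_r-z_r\in\mathcal S .$$
The matrix $\Xi(I-\Pi)$ is independent of $\Xi\Pi$. Hence, given the past and $\Xi\Pi$, the $z_r$ are independent standard Gaussian vectors.

Doing this for each minibatch gives at most $Q\le K$ pairs $(v_r,z_r)$. Pad to $K$ pairs with $v_r=0$ and fresh $z_r$. Each $v_r$ equals $u_+$ for some $u\in U_t$, where we take $u=0$ for padded pairs. Let these vectors $u$ be the columns of $E_tV_t$, and let the vectors $(0,z_r)$ be the columns of $Z_t$. Definition 1 gives $U_{t+1}\subseteq U_t+\operatorname{range}(Y_t)$, which is (3).

By (1), except with probability $2e^{-d/2}$, we have $\|Z_t\|_F\le2d$, and the $B$ whitened samples have total Frobenius norm at most $2\sqrt{Bd}$. Then $\|v_r+z_r\|\le P$ and $\|v_r\|\le2P$. For $t<\sigma$, every $u\in U_t$ satisfies $|u_0|\le\|u_+\|/\delta$, so the columns of $V_t$ have norm at most $4P/\delta$. For $t\ge\sigma$ we have $V_t=0$. Since $\sqrt K\le P/2$, (4) follows. ∎

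The matrices $A_t,F_t,V_t$ may depend on $Z_t$ in any way. Define the matrix polynomials
$$\Phi_{s,t}(\lambda)=(A_s+\lambda V_sF_s)\cdots(A_{t-1}+\lambda V_{t-1}F_{t-1}),\qquad G_{r,t}(\lambda)=F_r\Phi_{r+1,t}(\lambda),$$
with $\Phi_{t,t}=I$. The degree of $\Phi_{s,t}$ is at most $t-s$. Unrolling (3) row by row gives, for $0\le i\le d$,
$$E_t^{(i)}=E_s^{(i)}\Phi_{s,t}(\lambda_i)+\lambda_i\sum_{r=s}^{t-1}Z_r^{(i)}G_{r,t}(\lambda_i).\tag{5}$$
Unrolling only the first equation of (3) gives
$$E_s\Phi_{s,t}(0)=E_t-\sum_{r=s}^{t-1}Y_rG_{r,t}(0).\tag{6}$$
Telescoping the product gives
$$\Phi_{s,t}(\lambda)=\Phi_{s,t}(0)+\lambda\sum_{r=s}^{t-1}\Phi_{s,r}(0)V_rG_{r,t}(\lambda).\tag{7}$$

### A.2 Helper Lemmas

The first lemma says that low-degree coefficients cannot cancel Gaussian noise, even if they are chosen after the noise is seen.

**Lemma 2 (No cancellation).** *Let $D,q\ge1$ and $\ell>0$, and put $\mathcal I=\{1\le i\le d:\lambda_i\le\ell\}$. Suppose that every closed subinterval of $[0,\ell]$ of length $\ell/(4D^2)$ contains at least $m$ of $\lambda_1,\dots,\lambda_d$, where*
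$$m\ge16\,q(D+1)\log(49d).$$
*Let $\xi_i\in\mathbb R^q$, $i\in\mathcal I$, be independent standard Gaussians. Let $\mathcal V\subseteq\mathbb R^{\mathcal I}$ be a fixed subspace of dimension at most $qD$. Then, with probability at least $1-2e^{-m/16}$, every $\mathbb R^q$-valued polynomial $p$ of degree at most $D$ satisfies*
$$\operatorname{dist}\big((\langle\xi_i,p(\lambda_i)\rangle)_{i\in\mathcal I},\ \mathcal V\big)\ge\frac{\sqrt m}{12}\,\|p\|_\infty,\qquad\|p\|_\infty:=\max_{\lambda\in[0,\ell]}\|p(\lambda)\| .$$

*Proof.* Fix $p$ with $\|p\|_\infty=1$. Markov's polynomial inequality, applied to each scalar projection of $p$, gives $\|p'\|_\infty\le2D^2/\ell$. Hence $\|p(\lambda)\|\ge1/2$ on a subinterval of length $\ell/(4D^2)$.

Restrict to $m$ coordinates whose eigenvalues lie in this subinterval. Doing so can only decrease the distance. The restricted vector is $\Sigma g$, where $g$ is standard Gaussian and $\Sigma\succeq I/2$ is diagonal. Let $\mathcal V'$ be the restriction of $\mathcal V$. Then
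$$\operatorname{dist}(\Sigma g,\mathcal V')\ge\tfrac12\operatorname{dist}(g,\Sigma^{-1}\mathcal V').$$
The square of the last distance is $\chi^2_\nu$ with $\nu\ge m-qD\ge m/2$. By (1), the distance in the lemma is at least $\sqrt m/6$, except with probability $e^{-m/8}$.

The unit sphere of $\|\cdot\|_\infty$ has a $\frac1{24d}$-net of size at most $(49d)^{q(D+1)}\le e^{m/16}$. Take a union bound over this net. Since $q\le m\le d$, we also have $\sum_i\|\xi_i\|^2\le4d^2$, except with probability $e^{-d^2/2}\le e^{-m/16}$. On that event the distance is $2d$-Lipschitz in $p$, so passing from the net to the sphere loses at most $1/12$. ∎

The second lemma converts growth bounds at large scales into a bound on a complex disc at a small scale.

**Lemma 3 (Change of scale).** *Let $n\ge2$ and $A\ge0$. Let $f$ be a complex polynomial of degree at most $n$ with $|f(x)|\le e^{A(1+\sqrt x)}$ on $[0,n^2]$. Then*
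$$\log|f(z)|\le6+A(6+2\log n)\qquad\text{for all complex }|z|\le2 .$$

*Proof.* The function $h(\omega)=f(n^2\sin^2(\omega/n))$ is even, and it is a linear combination of $e^{2\mathrm ik\omega/n}$ with $|k|\le n$. Thus $e^{2\mathrm i\omega}h(\omega)$ is entire and bounded in the upper half-plane. On the real line, $\log|h(y)|\le A(1+\min\{|y|,n\})$.

The log-modulus of a bounded analytic function is at most the Poisson integral of a majorant of its boundary values. With $X$ a standard Cauchy variable, this gives, for $v\ge0$,
$$\log|h(u+\mathrm iv)|\le2v+A\big(1+\mathbb E\min\{|u+vX|,n\}\big).$$
If $|u|\le3$ and $v\le3$, the expectation is at most
$$3+\int_0^n\Pr(3|X|>y)\,dy\le3+\int_0^n\min\{1,2/y\}\,dy\le5+2\log n .$$
Finally, for $|z|\le2$ put $\omega=n\arcsin(\sqrt z/n)$. Then $f(z)=h(\pm\omega)$. The Taylor coefficients of $\arcsin$ are nonnegative, so $|\omega|\le n\arcsin(\sqrt2/n)\le\pi/\sqrt2<3$. ∎

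### A.3 Scales and Windows

Let $D=\lceil C_1L^2\rceil$ and $k_0=C_2KD^3L$, where $C_1$ and $C_2$ are large constants depending only on $a$. For $j\ge0$ define
$$k_j=4^{j/a}k_0,\qquad\ell_j=k_j^{-a}=4^{-j}\ell_0,\qquad W_j=\lceil2^{j\bar a/a}\rceil .$$
Then $W_0=1$, $W_{j+1}\le2W_j$ and $W_j\le2k_j/k_0$.

If $\ell_0<8D^2d^{-a}$, then $(d/K)^{\bar a/2}\lesssim L^9$, and $T_0<1$ for small enough $c$. Otherwise let $J$ be the largest index with $\ell_J\ge8D^2d^{-a}$, and put $W=W_J$. Then $4^J\le d^a$ and $W\le d$. By maximality $\ell_J<32D^2d^{-a}$, which gives
$$W\ge\frac{(d/k_0)^{\bar a/2}}{6D}\ge T_0,\qquad k_J\ge\frac d{32D^2}.\tag{8}$$

**Counting eigenvalues.** Fix $j\le J$ and a subinterval of $[0,\ell_j]$ of length $\ell_j/(4D^2)$. Its upper half lies in $[d^{-a},\ell_j]$. There the map $y\mapsto y^{-1/a}$ has derivative at least $k_j/(a\ell_j)$ in absolute value. The image of the upper half is therefore an interval in $[1,d]$ of length at least $k_j/(8aD^2)$. So the subinterval contains at least
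$$m_j:=\lfloor k_j/(8aD^2)\rfloor\ \ge\ 16(KW_j+1)(D+1)\log(49d)\ \ge\ 144\tag{9}$$
eigenvalues. The first inequality follows from $k_j\ge k_0W_j/2$ when $C_2$ is large.

**The good event.** Put $\mathcal I_j=\{1\le i\le d:\lambda_i\le\ell_j\}$. For $s<W$ and $j\le J$, define
$$\mathcal V_{s,j}=\operatorname{span}\big\{(\lambda_i^{\,h-1}u_i)_{i\in\mathcal I_j}:\ u\in U_s,\ h=0,\dots,D-1\big\}.$$
This space has dimension at most $KD$ and is independent of $Z_s,Z_{s+1},\dots$. This is where the memory bound is used.

Conditionally on the past at step $s$, apply Lemma 2 with
$$\ell=\ell_j,\qquad q=KW_j,\qquad\mathcal V=\mathcal V_{s,j},\qquad\xi_i=\big(Z_s^{(i)},\dots,Z_{s+W_j-1}^{(i)}\big).$$
Let $\mathcal E$ be the event that its conclusion holds for all these pairs $(s,j)$, and that (4) holds for all $t<W$. By (9), for large $d$,
$$\Pr(\mathcal E^c)\le2d(J+1)(49d)^{-D}+2de^{-d/2}\le\tfrac12d^{-10}.$$

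### A.4 Induction over Scales

A tilde denotes the Taylor polynomial at $0$ of degree $D-1$. Put $\varepsilon=\delta P^{-a-2}$.

**Lemma 4 (Window bounds).** *On $\mathcal E$, the following hold for every $j\le J$, all $0\le s\le t\le W$ with $t-s\le W_j$, all $s\le r<t$, and all $\lambda\in[0,\ell_j]$.*

1. *$\|\Phi_{s,t}(\lambda)-\widetilde\Phi_{s,t}(\lambda)\|\le\varepsilon$ and $\|G_{r,t}(\lambda)-\widetilde G_{r,t}(\lambda)\|\le\varepsilon$.*
2. *$\|G_{r,t}(\lambda)x\|\le d^a\|(E_tx)_+\|+\delta\|x\|$ for every real vector $x$. In particular, $\|G_{r,t}(\lambda)\|\le2d^a$.*
3. *$\|\Phi_{s,t}(\lambda)\|\le M$.*

*Proof.* We use induction on $j$. At each level we prove the three claims in order, each for all admissible windows. The case $s=t$ is trivial.

**Claim 1.** For $j=0$ the polynomials have degree at most one, so there is no truncation error.

Let $j\ge1$ and $\lambda\in[0,\ell_0]$. Let $i\le j-1$ be the largest index with $\lambda\le\ell_i$. Either $i=j-1$ or $\lambda>\ell_{i+1}$, and in both cases
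$$2^{j-i}\le2\big(1+\sqrt{\lambda/\ell_j}\big).$$
The window $[s,t]$ splits into at most $2^{j-i}$ windows of length at most $W_i$. Claim 3 at level $i$ and submultiplicativity give
$$\|\Phi_{s,t}(\lambda)\|\le M^{2(1+\sqrt{\lambda/\ell_j})}\qquad\text{for all }\lambda\in[0,\ell_0].$$

For complex unit vectors $u,v$, apply Lemma 3 to $f(x)=u^*\Phi_{s,t}(\ell_jx)v$, with $n=2^j\ge W_j$ and $A=2\log M$. This is allowed because $\ell_jn^2=\ell_0$. Since $\log n\le\frac a2\log d$, we obtain
$$\|\Phi_{s,t}(z)\|\le e^{C_3L^2}\qquad\text{for }|z|\le2\ell_j ,$$
where $C_3$ depends on $a$ but not on $C_1$ or $C_2$. By Cauchy's estimates, the truncation error on $[0,\ell_j]$ is at most $2^{1-D}e^{C_3L^2}$.

The same bound applies to $\Phi_{r+1,t}$. Claim 2 at level $0$ gives $\|F_r\|=\|G_{r,r+1}\|\le2d^a$. Both truncation errors are therefore at most $2d^a\,2^{1-D}e^{C_3L^2}$, which is at most $\varepsilon$ when $C_1$ is large.

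**Claim 2.** Apply (5) to $x$ and divide by $\lambda_i$. For $i\in\mathcal I_j$,
$$\frac{(E_tx)_i}{\lambda_i}=\frac{E_s^{(i)}\widetilde\Phi_{s,t}(\lambda_i)x}{\lambda_i}+\sum_{r=s}^{t-1}Z_r^{(i)}\widetilde G_{r,t}(\lambda_i)x+\rho_i ,$$
where $\rho$ collects the truncation errors. By Claim 1 and (4),
$$\|\rho\|\le\varepsilon\|x\|\Big(d^a\|E_s\|_F+\sum_r\|Z_r\|_F\Big)\le\varepsilon\|x\|\,(d^{a+1/2}+2d^2)\le\varepsilon P^{a+1}\|x\| .$$

As a vector indexed by $i$, the first term on the right lies in $\mathcal V_{s,j}$. The second is $\langle\xi_i,p(\lambda_i)\rangle$, where $p$ stacks the polynomials $\widetilde G_{r,t}x$ and is padded with zeros. The left side has norm at most $d^a\|(E_tx)_+\|$. Lemma 2 holds for all $p$ simultaneously and $m_j\ge144$, so
$$\|p\|_\infty\le d^a\|(E_tx)_+\|+\varepsilon P^{a+1}\|x\| .$$
Replacing $\widetilde G_{r,t}$ by $G_{r,t}$ adds at most $\varepsilon\|x\|$, and $\varepsilon(P^{a+1}+1)\le\delta$.

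**Claim 3.** The columns of $E_s$ are orthonormal. Hence (6), (4) and Claim 2 give
$$\|\Phi_{s,t}(0)\|\le1+d\cdot P^2\cdot2d^a\le P^{a+4}.$$
The same holds for each subwindow $[s,r]$. Since $\lambda\le1$, (7) then gives
$$\|\Phi_{s,t}(\lambda)\|\le P^{a+4}\Big(1+d\cdot\frac{2P^2}\delta\cdot2d^a\Big)\le\frac{P^{2a+8}}\delta=M .\qquad∎$$

### A.5 Proof of Theorem 1

**Part (a).** Suppose that $\mathcal E$ holds and $\sigma\le W$. The method is frozen from step $\sigma$ on, so $U_W$ contains a vector $(1,e)=E_Wx$ with $\|e\|\le\delta$ and $\|x\|\le2$. Claim 2 of Lemma 4 at level $J$ gives $\|G_{r,W}(0)x\|\le3d^a\delta$ for all $r<W$. By (6), the vector
$$u=(1,e)-\sum_{r<W}Y_rG_{r,W}(0)x$$
belongs to $U_0$. Row $0$ of each $Y_r$ vanishes, so $u_0=1$. Moreover,
$$\|u_+\|\le\delta\,(1+3d^{a+1}P^2)\le\delta P^{a+4}<1 .$$
This contradicts $\min_{w\in\mathcal A_0}\|e(w)\|=1$.

Thus $\sigma>W$ on $\mathcal E$. The frozen and original methods then agree up to step $W$, and $\mathcal R_t>\delta^2\mathcal R_0$ for all $t\le W$. Together with (8), this proves (a).

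**Part (b) for $t\le T_0$.** The vector $z=H^{1/2}(w_0-w^*)$ is standard Gaussian and independent of all the $Z_r$. We may take $E_0$ to be the single column $(1,z/\|z\|)/\sqrt2$. Apply Lemma 2 once more, with
$$\ell=\ell_J,\qquad q=KW+1,\qquad\mathcal V=\{0\},\qquad\xi_i=\big(z_i,Z_0^{(i)},\dots,Z_{W-1}^{(i)}\big),$$
which (9) allows. Work on the event where its conclusion holds, $\mathcal E$ holds, and $\|z\|\le2\sqrt d$.

Let $t\le W$, and let $(1,e)=E_tx$ be any element of $U_t$ with $\|e\|\le1$, so that $\|x\|\le\sqrt2$. Define
$$p(\lambda)=\Big(\frac{\widetilde\Phi_{0,t}(\lambda)x}{\sqrt2\,\|z\|},\ \lambda\widetilde G_{0,t}(\lambda)x,\ \dots,\ \lambda\widetilde G_{t-1,t}(\lambda)x,\ 0,\dots,0\Big).$$
This polynomial has degree at most $D$. Row $0$ of (5) reads $1=\Phi_{0,t}(0)x/\sqrt2$, so $\|p\|_\infty\ge\|p(0)\|=1/\|z\|$.

By the rows $i\in\mathcal I_J$ of (5) and Claim 1, the vectors $(e_i)_i$ and $(\langle\xi_i,p(\lambda_i)\rangle)_i$ differ in norm by at most $\sqrt2\,\varepsilon(1+2d^2)\le\delta$. Lemma 2 therefore gives
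$$\|e\|\ge\frac{\sqrt{m_J}}{24\sqrt d}-\delta\ge\frac1{48}\sqrt{\frac{m_J}d}.$$
By (8) and (9), $m_J/d\gtrsim D^{-4}\gtrsim L^{-8}$. Hence $\mathcal R_t\ge cL^{-8}\mathcal R(w_0)$.

**Part (b) for $t\le d/(2B)$.** Up to this step, all replicas lie in $w_0$ plus the span of at most $d/2$ covariates $x_j$, and these are independent of $z$. So $2\mathcal R_t$ is at least the squared distance from $z$ to $\operatorname{span}(H^{1/2}x_j)$. This squared distance is $\chi^2_\nu$ with $\nu\ge d/2$. By (1), except with probability $2e^{-d/8}$, it is at least $d/8$ while $2\mathcal R(w_0)=\|z\|^2\le4d$. Thus $\mathcal R_t\ge\mathcal R(w_0)/32$.

For large $d$, the failure probabilities sum to at most $d^{-10}$. ∎

## Appendix B. Upper Bound Analysis

### B.1 Momentum at Several Time Scales

**Lemma 5.** *Let $0<\mu\le\lambda_{\min}$ and $\tau\ge\sqrt{\lambda_{\max}/\mu}+\operatorname{Tr}(H^{1/2})/(B\sqrt\mu)$. Run (2) with the preconditioner replaced by the identity. There are $n=O(\log2\tau)$, $\eta>0$ and $\alpha\gtrsim1/(\tau n^4)$, depending only on $\mu$ and $\tau$, such that*
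$$\mathbb E\,\mathcal R(w_t)\le\alpha^{-2}(1+\alpha)^{-2t}\,\mathcal R(w_0).$$

*Proof.* Let $n\ge1$ be the least integer with $2^n\ge C_0n^3\tau$, where $C_0$ is a large universal constant. Set
$$\gamma_j=2^{-j},\qquad\gamma=\gamma_n,\qquad\eta=32\gamma^2/\mu,\qquad\alpha=\gamma/(60n).$$
By minimality $2^n\le2C_0n^3\tau$, which gives the stated bounds on $n$ and $\alpha$.

**Generating functions.** Write $\Delta_t=w_t-w^*$ and $g_t=H\Delta_t+\xi_t$. Take generating functions in a variable $\zeta$ along an eigendirection with eigenvalue $\lambda$, and put
$$s=1-\zeta,\qquad\phi=\sum_{j=1}^n\frac1{s+\gamma_j},\qquad\psi=\eta\lambda\zeta\phi .$$
The recursion becomes $m^j=g/(s+\gamma_j)$ and $s\Delta=\Delta_0-\eta\zeta\phi\,g$. Therefore
$$\Delta(\zeta)=\frac{\Delta_0}{s+\psi}-\frac1\lambda\,\frac{\psi}{s+\psi}\,\xi(\zeta).\tag{10}$$

**Stability margin.** We claim that on the disc $|\zeta|\le1+\alpha$,
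$$|s+\psi|\ge\frac1{30n}\max\{|s|,|\psi|,\gamma\}.\tag{11}$$
On this disc $\operatorname{Re}s\ge-\alpha\ge-\gamma/2$. It follows that $|s+\gamma_j|\ge|s|$, so $|\phi|\le n/|s|$. It also follows that
$$\operatorname{Re}\frac1{s+\gamma_j}\ge\frac{\gamma_j}{2(|s|+\gamma_j)^2}>0\qquad\text{for every }j .$$

*Case 1: $|s|\le\gamma$.* The term $j=n$ gives $|\phi|\ge1/(8\gamma)$. Since $|\zeta|\ge1/2$, we get $|\psi|\ge2\gamma$. Hence $|s+\psi|\ge|\psi|/2$, and (11) holds.

*Case 2: $\gamma<|s|\le1/(60n)$.* Choose $j$ with $|s|/2\le\gamma_j\le|s|$. Then $\operatorname{Re}\phi\ge1/(9|s|)\ge|\phi|/(9n)$. Using also $\operatorname{Re}s\ge-|s|/(60n)$ and $\zeta=1-s$, we have
$$|\arg\phi|\le\frac\pi2-\frac1{9n},\qquad|\arg s|\le\frac\pi2+\frac1{30n},\qquad|\arg\zeta|\le\frac1{30n}.$$
The angle between $s$ and $\psi$ is thus at most $\pi-\frac2{45n}$. Hence $|s+\psi|\ge\sin(\frac2{45n})\max\{|s|,|\psi|\}$, which implies (11).

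*Case 3: $|s|>\max\{\gamma,1/(60n)\}$.* Here $|\psi|\le2\eta\lambda_{\max}n/|s|\le64(\gamma\tau)^2n/|s|$. This is at most $|s|/2$ when $C_0$ is large, and (11) follows.

**Noise gain.** By (11), both transfer functions in (10) are analytic on the closed disc. Write
$$\frac1{s+\psi}=\sum_{t\ge0}p_t(\lambda)\zeta^t,\qquad\frac\psi{s+\psi}=\sum_{t\ge1}h_t(\lambda)\zeta^t .$$
The first is bounded in modulus by $30n/\gamma=1/(2\alpha)$, and the second by $30n\min\{1,2n\eta\lambda/|s|^2\}$. On the circle $\zeta=(1+\alpha)e^{\mathrm i\omega}$ with $|\omega|\le\pi$, we have $|s|\ge2|\omega|/\pi$. Parseval's identity gives
$$\sum_t(1+\alpha)^{2t}p_t(\lambda)^2\le\frac1{4\alpha^2},\qquad\sum_t(1+\alpha)^{2t}h_t(\lambda)^2\lesssim n^2\sqrt{n\eta\lambda}\lesssim n^{5/2}\gamma\sqrt{\lambda/\mu}.\tag{12}$$

**Risk recursion.** Let $r_t=\mathbb E\|\Delta_t\|_H^2$. The $\xi_t$ are martingale differences, and the Gaussian fourth-moment formula gives
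$$\mathbb E[\xi_t\xi_t^\top\mid\text{past}]=\tfrac1B\big(H\Delta_t\Delta_t^\top H+\|\Delta_t\|_H^2H\big)\preceq\tfrac2B\|\Delta_t\|_H^2H .$$
So (10) implies
$$r_t\le\sum_i\lambda_i\,p_t(\lambda_i)^2\Delta_{0,i}^2+\frac2B\sum_{u<t}\sum_ih_{t-u}(\lambda_i)^2\,r_u .$$
Put $S_T=\sum_{t\le T}(1+\alpha)^{2t}r_t$. By (12) and the assumption on $\tau$,
$$S_T\le\frac{r_0}{4\alpha^2}+Cn^{5/2}\gamma\tau\,S_T .$$
The coefficient of $S_T$ on the right is at most $1/2$ when $C_0$ is large. Hence $S_T\le r_0/\alpha^2$ for every $T$. ∎

### B.2 Proof of Theorem 2

We may assume $w_0\ne w^*$. A single-sample gradient at $w_0$ is $g=\langle x,\Delta_0\rangle x$, and the corresponding loss is $\frac12\langle x,\Delta_0\rangle^2$. Almost surely these determine $x$ up to sign. So $\lceil k/Q\rceil$ steps provide $\pm x_1,\dots,\pm x_k$.

Put $S=(\widehat H+\theta I)^{-1}$. By the Woodbury identity, $Sg$ is a linear combination of $g,x_1,\dots,x_k$ whose coefficients are computed from inner products. Thus (2) is an implementable replica method, with the $1+k+n$ replicas $w_t$, $w_t\pm x_j$ and $w_t+m^j_{t-1}$.

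Koltchinskii and Lounici (2017) show that the sample covariance of $k$ independent $\mathcal N(0,\Sigma)$ vectors satisfies
$$\mathbb E\|\widehat\Sigma-\Sigma\|\lesssim\sqrt{\|\Sigma\|\operatorname{Tr}(\Sigma)/k}+\operatorname{Tr}(\Sigma)/k .$$
Apply this to the vectors $(H+\theta I)^{-1/2}x_j$, for which $\|\Sigma\|\le1$ and $\operatorname{Tr}(\Sigma)\le c_0k$. For small $c_0$, Markov's inequality shows that with probability at least $9/10$,
$$\tfrac12(H+\theta I)\preceq\widehat H+\theta I\preceq\tfrac32(H+\theta I).$$

Condition on $x_1,\dots,x_k$ in this event. In the coordinates $S^{-1/2}w$, the iteration (2) is the iteration of Lemma 5 for Gaussian covariates with covariance $H'=S^{1/2}HS^{1/2}$, and the risk is unchanged. The matrix $H'$ has the same eigenvalues as $H^{1/2}SH^{1/2}$. Its $i$-th eigenvalue therefore lies between $\frac23$ and $2$ times $\lambda_i/(\lambda_i+\theta)$.

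Since $\theta\ge\lambda_{\min}$, Lemma 5 applies to $H'$ with $\mu=\lambda_{\min}/(3\theta)$ and with $\sqrt6\,\tau$ in place of $\tau$. After $O(\tau\log^4(2\tau)\log(2\tau/\epsilon))$ steps, the expected risk is at most $\epsilon\mathcal R(w_0)/10$. A second use of Markov's inequality completes the proof. ∎

### B.3 Proofs of the Corollaries

**Lower bounds.** Suppose a method meets the guarantee defining $T^*$ at step $T\ge1$. Then it also succeeds with probability at least $2/3$ for the random $w^*$ of Theorem 1(b).

If $cL^{-8}\le1/d$, the claimed lower bounds are trivial, because each of their terms is at most $dL^{-9}\lesssim1$. Otherwise Theorem 1(b) gives
$$T>c\,(d/K)^{\bar a/2}L^{-9}\qquad\text{and}\qquad T>d/(2B).$$
This proves the lower bound of Corollary 3 and two of the three terms in Corollary 1.

For the remaining term, freeze the method after step $T$. Its affine hull always has dimension at most $QT$, so it can be run with $\min\{K,2QT\}$ replicas. For $a\le2$ this gives $T>c\,(d/(2QT))^{a/2}L^{-9}$, and hence $T\gtrsim(d/Q)^{a/(a+2)}L^{-9}$.

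Corollary 2 follows from $T\gtrsim(d/K)^{a/2}L^{-9}$ with $L=d^{o(1)}$.

**Implementable upper bounds.** For $a>1$,
$$\operatorname{Tr}\big(H(H+\theta I)^{-1}\big)\le\sum_i\min\{1,i^{-a}/\theta\}\le\frac a{a-1}\,\theta^{-1/a}.$$
So for every $k\le d$, Theorem 2 applies with $\theta=Ck^{-a}$ and $\epsilon=1/d$. It uses $k+O(\log d)$ replicas.

If $a\le2$, then $\sum_i(d/i)^{a/2}\lesssim d\log d$, and therefore $\tau\lesssim(d/k)^{a/2}+(d/B)\log d$. Take
$$k=\min\big\{\lfloor K/2\rfloor,\ \lceil Q\,(d/Q)^{a/(a+2)}\rceil\big\}.$$
Both $\lceil k/Q\rceil$ and $(d/k)^{a/2}$ are then $\lesssim\Theta$, which completes Corollary 1.

If $a>2$, then $\tau\lesssim(1+k/B)(d/k)^{a/2}$. Taking $k=\lfloor K/2\rfloor$ gives the last claim of Corollary 3.

**The upper bound $(d/K)\log d$.** At each step, query $K$ single-sample gradients at the current point. Subtract from $\Delta_t$ its projection onto their span, taken in the $H^{-1}$ inner product. Definition 1 permits this update, although it uses $H$ and $w^*$. The vectors $H^{-1/2}x_j$ span a uniformly random $K$-dimensional subspace, so
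$$\mathbb E\|\Delta_{t+1}\|^2_{H^{-1}}=(1-K/d)\,\mathbb E\|\Delta_t\|_{H^{-1}}^2 .$$
Since $\|\Delta\|_H^2\le\|\Delta\|_{H^{-1}}^2\le d^{2a}\|\Delta\|_H^2$, Markov's inequality shows that $O((d/K)\log d)$ steps suffice. ∎
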